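# Overlapping coalitions can lead imitators to provide public goods that informed players would not

Claude

*Autonomous unpublished manuscript*

**Abstract**
Overlapping coalitions can help imitators find gains from cooperation that informed players would see directly. We prove that suitably designed coalitions still work when there is no such gain and every contribution is a strict loss to the contributor. Players copy role models drawn uniformly from the whole population, without memory, reputation or punishment. We assume that the excludable return has an increasing analytic shape, and that the per-member return of a fully cooperative coalition grows without bound with its size, however slowly. Fix any positive intensity of selection and any sufficiently small positive rate of random strategy changes. We construct fixed, weighted coalitions, of unequal but bounded sizes, that take a large population from any state to nearly full cooperation and keep it there for a time exponential in its size. Disjoint coalitions of bounded size instead leave cooperation at the level of the noise. For linear goods, such a design exists exactly when the excludable share is positive and not fully congestible. The result is an existence theorem, and its constants are very large.

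## 1. Introduction

Polycentric approaches to climate change and other commons problems rely on benefits that cooperating groups can keep for themselves.[1,2] Once the cheap opportunities are used, these benefits no longer repay an individual contribution. Does the structure of governance still matter at that point?

Vasconcelos, Hannam, Levin and Pacheco[3] compared informed players, who can compute the effect of changing strategy, with uninformed players, who imitate those doing better. In a single coalition the uninformed players defect. In many overlapping coalitions they behave approximately like the informed ones. This mechanism recovers an incentive that already exists, and the authors close by asking what happens as the excludable benefits are exhausted.

Existing theory suggests that cooperation should then fail. Monotone imitation dynamics eliminate strictly dominated strategies.[4] Such strategies can survive under other revision rules, for example rules that favour rare strategies[5,6] or respond to an aspiration level.[7,8] Networks and hypergraphs can support altruism when players imitate their neighbours,[9–11] but under weak selection this advantage disappears as imitation becomes global.[12] Foster, Knight and Krapohl recently proved that imitation cannot raise long-run cooperation above one half when every defector out-earns every cooperator.[13]

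Here we keep the imitation rule of ref. [3] and vary the coalition structure, allowing unequal sizes and weights. *We show that, if the stakes of a coalition grow without bound with its size, some fixed structure of overlapping coalitions makes nearly full cooperation the long-run outcome of a large population with small noise, even when cooperation is strictly dominated.* The assumptions on returns are given in Section 2. In particular, the hypothesis of ref. [13] cannot be weakened to strict dominance. We also prove that disjoint coalitions cannot provide the same guarantee. To our knowledge, no earlier result obtains this outcome from the standard pairwise-comparison rule with uniformly chosen role models.

## 2. Model

Each of $Z$ players cooperates ($s_i=1$), at a cost $c>0$, or defects ($s_i=0$), and uses the same strategy in all her coalitions. The fraction of cooperators is $\bar s$.

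A *coalition structure* gives each nonempty set $E$ of players a fixed weight $w(E)\ge0$, which measures how often it meets. The sets of positive weight are the coalitions, and every player belongs to at least one. A one-member coalition represents acting alone. If $E$ contains $k_E$ cooperators, each member receives an excludable return $u_{|E|}(k_E)$. Payoffs are averages over a player's coalitions:

$$f_i=\frac{\sum_{E\ni i}w(E)\,u_{|E|}(k_E)}{\sum_{E\ni i}w(E)}-cs_i+G(s).\tag{1}$$

The non-excludable spillover $G$ is the same for everyone. The hypergeometric sampling of ref. [3] corresponds to equal weights on all sets of one size. Unlike that work, we hold membership fixed and have no outsiders.

Throughout, returns have the form

$$u_N(k)=a_N\,\sigma(k/N),\qquad u_N(k+1)-u_N(k)<c\quad\text{for all }0\le k<N.\tag{2}$$

The *shape* $\sigma$ is real-analytic and strictly increasing on $[0,1]$, with $\sigma(0)=0$ and $\sigma(1)=1$. Linear and logistic shapes are examples. The *stake* $a_N\ge0$ is the per-member return of a fully cooperative coalition of size $N$.

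Each player revises at rate one. She draws a role model $j$ uniformly from the population and adopts his strategy with probability $F(f_j-f_i)$, where $F(t)=1/(1+\exp(-\beta t))$ and $\beta>0$.[14] She also switches strategy at random at rate $\mu$. The spillover cancels from every comparison, so we omit it in the proofs.

## 3. Informed players

By Eq. (2), the excludable return never repays a contribution, whatever the structure. Cooperation is therefore strictly dominated whenever the contributor's own share of the spillover is too small to cover the difference.

Consider a *linear good*, with benefit $b\in(0,1)$ per unit contributed, excludable share $e\in[0,1]$ and congestion exponents $\theta,\theta'\in[0,1]$:

$$u_N(k)=\frac{ebc\,k}{N^{\theta'}},\qquad a_N=ebc\,N^{1-\theta'},\qquad G=\frac{(1-e)bc}{Z^{\theta}}\sum_is_i .$$

In every state and every structure, a player loses at least $(1-b)c$ by cooperating, so informed players all defect. Yet for $e<1$, $\theta<1$ and large $Z$, everyone prefers universal cooperation.

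## 4. Uninformed players and the effect of overlap

### 4.1. Disjoint coalitions, or small stakes

We first identify two situations in which coalition structure cannot help.

**Theorem 1.** *Assume Eq. (2), and suppose that either (i) every player belongs to exactly one coalition, or (ii) $\sup_Na_N<c$.*

*If $\mu=0$ and players initially cooperate independently with probability $x^0$, then cooperation takes over with probability at most $x^0$. If $0<\mu\le1$, then from every initial state*

$$\mathbb E\,\bar s(t)\le C\left[\mu+\exp(-\mu t/C)+(\mu Z)^{-1/2}\right].\tag{3}$$

*The constant $C$ depends only on $\beta$, the game and, in case (i), an upper bound on coalition size.*

### 4.2. Overlapping coalitions

Our main result holds when coalitions may overlap and stakes grow.

**Theorem 2.** *Assume Eq. (2) and $a_N\to\infty$. For every $\beta>0$ and $\varepsilon\in(0,1)$ there is $\mu_0>0$ with the following property. For each $\mu_*\in(0,\mu_0)$ there are constants $N,T,\kappa>0$ and, for every sufficiently large $Z$, a coalition structure with coalitions of size at most $N$, such that*

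$$\mathbb P\big(\bar s(t)\ge1-\varepsilon\ \text{ for all }T\le t\le\exp(\kappa Z)\big)\ge1-\exp(-\kappa Z)\tag{4}$$

*in both of the following cases:*

*(a) $\mu=\mu_*$, and the initial state is arbitrary;*

*(b) $0\le\mu\le\mu_*$, and players initially cooperate independently with a probability $x^0\ge\varepsilon$.*

Case (a) includes a start from universal defection. Applied to a stationary start, it shows that the stationary distribution for $\mu=\mu_*$ gives $\{\bar s\ge1-\varepsilon\}$ probability at least $1-\exp(-\kappa Z)$.

Case (b) shows that noise is needed only to supply the first cooperators. It also shows that overlap is essential: for disjoint coalitions of size at most $N$, Eq. (3) contradicts Eq. (4) when $\mu>0$ is small and $Z$ is large.

**Corollary.** *For a linear good, the conclusion of Theorem 2 holds if and only if $e>0$ and $\theta'<1$.*

Indeed, $a_N\to\infty$ in that case, and otherwise $\sup_Na_N<c$.

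### 4.3. The mechanism

The structure contains a few *delegates*, each of whom sits in several *local coalitions*. Delegates also meet one another in large forums, where they earn so much that they almost never copy anyone else. They therefore change strategy slowly.

Members of a prosperous local coalition copy only the better-paid part of the population. Members of a poor one also copy a less cooperative *reference class*. A local coalition can thus have two persistent levels of cooperation. When these levels are balanced, the delegate's single contribution changes the share of time spent at each by an amount that does not vanish as the coalition grows. The payoff gap between the levels does grow.

Delegates who have been cooperating consequently earn more than those who have been defecting, although each would gain at once by defecting. Cooperation spreads among the delegates, and the rest of the population follows them. Small auxiliary classes, which we call *gauges*, adjust the reference payoff so that some local coalitions remain balanced as cooperation rises.

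The idea that a slowly changing, well-paid player reaps the consequences of her own conduct is familiar from hubs in heterogeneous networks.[10] There, a hub is imitated by its neighbours. Here, a delegate's partners essentially never observe her, and her influence passes through their payoffs.

## 5. Discussion

In ref. [3], coalition structure compensates for missing information. Theorem 2 shows that it can also create a long-run return to contributions. With growing stakes, imitation in overlapping coalitions can act like reciprocity, although nobody responds to a partner's past conduct. For a linear good that is not fully congestible, any positive excludable share is enough.

The theorem does not say that typical structures behave this way. The design depends on the game, $\beta$, $\varepsilon$ and $\mu_*$. It produces large payoff inequalities and, as in ref. [3], places players in very many coalitions. Local coalitions must switch level many times between a delegate's revisions, so $\mu_0$ is very small and $T$ is very large.

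We have not settled the cases of coalitions of a single size, or of bounded stakes that exceed $c$. Nor do we know whether players would form such a structure voluntarily.

## 6. Methods

### 6.1. Proof of Theorem 1

In case (i), define

$$V=\frac1Z\sum_E\sum_{l<k_E}\exp\big(\beta u_{|E|}(l)\big),$$

where $E$ runs over the coalitions and $l\ge0$. Take a cooperator $i$ and a defector $j$. If $j$ copies $i$, then $ZV$ rises by $\exp(\beta f_j)$. If $i$ copies $j$, then $ZV$ falls by $\exp(\beta(f_i+\gamma_i))$. Here $\gamma_i>0$ is $c$ minus the excludable return to $i$'s own contribution. Since

$$F(f_i-f_j)\exp(\beta f_j)=F(f_j-f_i)\exp(\beta f_i)=\frac1{\exp(-\beta f_i)+\exp(-\beta f_j)},$$

imitation gives $V$ the drift

$$-\frac1{Z^2}\sum_{s_i=1,\ s_j=0}\frac{\exp(\beta\gamma_i)-1}{\exp(-\beta f_i)+\exp(-\beta f_j)}\le-c_1\bar s(1-\bar s).$$

Also $\bar s\le V\le C_1\bar s$. The positive constants $c_1,C_1$ depend only on the quantities listed in the theorem.

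In case (ii), every defector out-earns every cooperator by at least $c-\sup a_N$. The same two bounds then hold with $V=\bar s$ and $C_1=1$.

For $\mu=0$, $V$ is a nonnegative supermartingale. Its initial mean is at most $x^0$ times its value under full cooperation; in case (i) this holds because the summands are nondecreasing in $l$. Optional stopping gives the first claim.

For $\mu>0$, noise adds at most $\mu[C_1(1-\bar s)-\bar s]$ to the drift. The total drift is therefore at most $-\mu V/C_1$ whenever $V\ge V_0:=C_1^2\mu/c_1$. Jumps of $V$ have size at most $C_1/Z$ and total rate at most $2Z$. Hence $\Psi=(V-V_0)_+^2$ has drift at most $-2\mu\Psi/C_1+2C_1^2/Z$, and

$$\mathbb E\Psi(t)\le C_1^2\exp(-2\mu t/C_1)+C_1^3/(\mu Z).$$

Eq. (3) follows from $\bar s\le V_0+\sqrt\Psi$. ∎

### 6.2. The long-run return in a local coalition

The rest of the Methods proves Theorem 2. Set

$$\nu=\varepsilon/20,\qquad I=[\nu/4,\,1-\nu],\qquad\gamma=c-a_1>0,\qquad\tau=\tanh(\beta\gamma/2).$$

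For $0\le h<1$ and $p\in[0,1]$, let $\phi_h(p)$ be the unique $y\in[0,1]$ with $y+h\tau y(1-y)=p$, and let

$$\Phi_h(p)=\frac{p+h\phi_h(p)}{1+h}.$$

To interpret these, take a class of relative mass $h$ that always copies a pool with cooperator frequency $p$, and in which cooperators earn $\gamma$ less than defectors. Its frequency settles at $\phi_h(p)$, and that of the pool and class together at $\Phi_h(p)$. For $h>0$ and $0<p<1$ we have $0<\Phi_h(p)<p$.

A local coalition has $n$ members, one of whom is a delegate with fixed strategy $s$. Let $K$ count all its cooperators. Given $p\in(0,1)$ and a reference payoff $v\in\mathbb R$, put $q=\phi_\nu(p)$. Each of the other $n-1$ members switches to cooperation and to defection at the respective rates

$$g^+(K)=p+\nu q\,F\big(v-\gamma-u_n(K)\big),\qquad g^-(K)=1-p+\nu(1-q)\,F\big(v+c-u_n(K)\big).\tag{5}$$

Let $\pi_s$ be the stationary law of $K$. The delegate's long-run return is

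$$R_n(p,v)=\mathbb E_{\pi_1}u_n(K)-\mathbb E_{\pi_0}u_n(K).$$

**Lemma 1.** *$R_n$ is continuous and nonnegative, and $\inf_{p\in I}\sup_vR_n(p,v)\to\infty$ as $n\to\infty$.*

*Proof.* Put $\psi(K)=\prod_{l<K}g^+(l)/g^-(l+1)$. Detailed balance gives $\pi_s(K)\propto\binom{n-1}{K-s}\psi(K)$.

Let $\pi(K)\propto\binom nK\psi(K)$, $Y=K/n$ and $\bar y=\mathbb E_\pi Y$. Then $\pi_1=Y\pi/\bar y$ and $\pi_0=(1-Y)\pi/(1-\bar y)$. Therefore

$$R_n=\frac{a_n\operatorname{Cov}_\pi(\sigma(Y),Y)}{\bar y(1-\bar y)}\ge4a_n\operatorname{Cov}_\pi(\sigma(Y),Y)\ge0.\tag{6}$$

This has the form of the usual measure of assortment,[15] and it is continuous in $(p,v)$.

Write $p^+=p$, $p^-=\Phi_\nu(p)$ and $\ell^\pm=\log[p^\pm/(1-p^\pm)]$. Take $v=a_n\sigma(t)$ with $t\in[0,1]$. All estimates below are uniform in $p\in I$ and in $t$.

The logarithms of the factors of $\psi$ are bounded. Fix $\zeta>0$. Since $a_n\to\infty$ and $\sigma$ is strictly increasing, these logarithms tend to $\ell^-$ where $l/n\le t-\zeta$, and to $\ell^+$ where $l/n\ge t+\zeta$. Let $H$ be the binary entropy in natural units. As $\ell^-<\ell^+$, Stirling's formula gives, uniformly in $y=K/n$,

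$$\frac1n\log\Big[\binom nK\psi(K)\Big]=t\ell^-+\max_\pm\big\{H(y)+(y-t)\ell^\pm\big\}+o(1).$$

The two functions in braces peak at $p^-$ and $p^+$, and have second derivative at most $-4$. At distance $\zeta$ or more from both peaks, their maximum is at least $2\zeta^2$ below its largest value. Thus the distance from $Y$ to $\{p^-,p^+\}$ tends to zero in probability.

For $t=0$ the maximum is always attained by the plus sign, so $Y$ concentrates at $p^+$. For $t=1$ it concentrates at $p^-$. For large $n$, continuity gives a $t$ with $\bar y=(p^-+p^+)/2$. Each peak then carries mass $1/2+o(1)$, so

$$\operatorname{Cov}_\pi(\sigma(Y),Y)=\tfrac14(p^+-p^-)\big(\sigma(p^+)-\sigma(p^-)\big)+o(1).$$

The main term is bounded away from zero on $I$, and Eq. (6) completes the proof. ∎

Fix $n$ such that $\sup_vR_n(p,v)>2(c+4/\beta)$ for every $p\in I$. By compactness, $I$ can be cut into finitely many consecutive closed intervals, on each of which a single $v$ achieves this inequality.

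Choose continuous functions $v_1,v_2$ on $I$ that take these values on the odd-numbered and even-numbered intervals, respectively. Since $R_n$ is nonnegative and continuous, there is $\delta\in(0,\nu/8)$ such that

$$\tfrac12\big[R_n(p',v_1')+R_n(p',v_2')\big]\ge c+4/\beta$$

whenever

$$p\in I,\qquad|p'-p|\le\delta,\qquad|v_i'-v_i(p)|\le\delta\quad(i=1,2).\tag{7}$$

Fix an integer $J\ge\beta^2a_n^2$. Each delegate will sit in $J$ local coalitions of each of two types. Let $U_s$ be the average of $u_n$ over $2J$ independent draws from $\pi_s$, with $J$ draws for each parameter pair $(p',v_i')$. Take $U_0$ and $U_1$ independent.

The variance of $U_1-U_0$ is at most $a_n^2/(4J)$. Under Eq. (7), Chebyshev's inequality gives $U_1-U_0-c\ge2/\beta$ with probability at least $0.9$. Hence

$$\mathbb E\tanh\big(\tfrac\beta2(U_1-U_0-c)\big)\ge0.9\tanh1-0.1>\tfrac12.\tag{8}$$

### 6.3. The coalition structure

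The next lemma allows a fixed structure to produce the reference payoffs $v_i(p)$. Lemmas 2–4 are proved in the Supplementary Material.

**Lemma 2.** *There are an integer $d\ge1$, a number $h>0$ with $M:=(1+h)^d\le1+\delta$, and coefficients $\lambda_{0j},\lambda_{1j},\lambda_{2j}\ge0$ such that, with $\hat y_j=\phi_h\circ\Phi_h^{\,j-1}$,*

$$\Big|\sum_{j=1}^d(\lambda_{0j}-\lambda_{ij})\,\sigma(\hat y_j(p))-v_i(p)\Big|\le\delta\qquad(p\in I,\ i=1,2).$$

Here $\Phi_h^{\,j}$ denotes the $j$-fold iterate. None of the constants chosen so far depends on $\mu_*$. Now set

$$m=2\mu_*/\nu,\qquad L=\lceil m^{-2}\rceil.$$

We will impose finitely many smallness conditions on $m$, and these define $\mu_0$. Divide the population into the following classes.

| Class | Mass | Target payoff of a member with strategy $s$ |
|---|---|---|
| Delegates, frequency $x$ | $m$ | $\Lambda_0\sigma(x)+\frac1{2J}\sum u_n(K)-cs$ |
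| Tier $r=1,\dots,L$, frequency $x_r$ | $(1-m)/L$ | $\Lambda_r\sigma(x_r)-\gamma s$ |
| Gauge $j=1,\dots,d$, frequency $y_j$ | $h(1+h)^{j-1}$ | $\Lambda_{L+j}\sigma(y_j)-\gamma s$ |
| Reference class, frequency $q$ | $\nu M$ | $\sum_j\lambda_{0j}\sigma(y_j)-\gamma s$ |
| Local members of type $i=1,2$ | $J(n-1)m$ each | $\sum_j\lambda_{ij}\sigma(y_j)+u_n(K)-cs$ |

The delegate's sum runs over her $2J$ local coalitions, and each local member is in exactly one local coalition. For small $m$, the total mass $S$ lies in $[1,1+4\nu]$. A class of mass $m'$ has $m'Z/S+O(1)$ players, with any remainder placed in tier 1. Most players belong to the tiers.

Call the delegates, tiers and gauges, in this order, the *ranked classes*. Index them by $r=0,\dots,L+d$, with masses $m_r$ and frequencies $x_r$. Call a state *ordered* if every $x_r\ge\mu_*/2$.

Choose $\Lambda_{L+d},\dots,\Lambda_0$ successively, each large enough that the following holds. In an ordered state, every member of a ranked class has a target payoff at least $2\beta^{-1}\log(1/m)$ above that of every player in a later class. Such a player is then copied by her with probability at most $m^2$, and copies her with probability at least $1-m^2$.

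**Lemma 3.** *For every $\eta>0$ there is $N$ such that, for all large $Z$, some structure with coalition sizes $1$, $n$ and $N$ gives every player her target payoff to within $\eta$, in every state.*

Rescale time so that players revise at rate $S$. They then meet each class at a rate equal to its mass. The noise rate becomes $m\omega$, where $\omega=S\mu/m\in[0,\nu]$. In case (a), $\omega\ge\nu/2$.

A *module* consists of a delegate and her local coalitions. Its state is her strategy together with the $2J$ counts. Let $X$ list the frequencies of the tiers, gauges and reference class, together with the empirical distribution of module states. It lies in a fixed polytope, on which we use the $\ell^1$ norm. The target payoffs and exact masses define a Lipschitz drift $\mathcal V(X)$.

**Lemma 4.** *For $\eta$ small enough in Lemma 3, there is $\kappa>0$ such that the following holds for all large $Z$, all $\mu\le1$ and all initial states. With probability at least $1-\exp(-2\kappa Z)$, there is a continuous, piecewise linear path $\tilde X$ in the polytope with $\tilde X(0)=X(0)$ and*

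$$\|\tilde X-X\|\le m^2,\qquad\|\dot{\tilde X}-\mathcal V(\tilde X)\|\le m^2$$

*up to time $\exp(\kappa Z)$, the second bound holding almost everywhere.*

We use this structure. From now on, all frequencies refer to the path $\tilde X$.

### 6.4. The dynamics

In ordered states, the tiers and gauges obey

$$\dot x_r=\sum_{r'<r}m_{r'}(x_{r'}-x_r)-m_r\tau x_r(1-x_r)+m\omega(1-2x_r)+\rho_r,\tag{9}$$

and the delegates obey

$$\dot x=m\Theta+m\omega(1-2x)+\rho_0.\tag{10}$$

The errors satisfy $|\rho_r|\le3m^2$. The selection term $\Theta$ is $x(1-x)$ times the mean of $\tanh(\beta(f_i-f_j)/2)$, computed from target payoffs, over cooperating delegates $i$ and defecting delegates $j$. It is a quadratic polynomial in the module distribution, it does not involve the $\Lambda_r$, and $|\Theta|\le x(1-x)$.

**The tiers follow the delegates.** Suppose that the state is ordered from a time $t_0$ on. Define $z\in[0,1]$ by

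$$\dot z=m(x-z)+m\omega(1-2z),\qquad z(t_0)=x(t_0),\tag{11}$$

and let $\Xi=\max_{1\le r\le L}|x_r-z|$. Subtract Eq. (11) from Eq. (9) for a tier attaining the maximum. Copying other tiers cannot increase its deviation, and its mass is at most $m^2$. Hence $\dot\Xi\le-m\Xi+4m^2$, and

$$\Xi(t)\le\Xi(t_0)\exp(-m(t-t_0))+4m.\tag{12}$$

**Lemma 5.** *There is $T_1$, independent of $m$, such that the following holds for small $m$. If the state is ordered and $\Xi\le5m$ throughout $[t-T_1,t]$, and $z(t)\in I$, then at time $t$*

$$\Theta\ge\tfrac12x(1-x)-\nu/100.$$

*Proof.* For $p\in I$, consider a frozen system in which the delegates and tiers act as a pool of unit mass and frequency $p$. Delegates never switch, there is no noise, and nobody copies local members. Comparisons between a ranked class and a later class always favour the former.

Let $P_j$ be the mean frequency of the pool and the first $j$ gauges. Then

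$$\dot y_j=(1+h)^{j-1}\big[P_{j-1}-y_j-h\tau y_j(1-y_j)\big],\qquad\dot q=M\big[P_d-q-\nu\tau q(1-q)\big].$$

This system is triangular, and each bracket has derivative at most $-(1-\nu)$ in its own variable. Consequently

$$y_j\to\hat y_j(p),\qquad P_d\to p':=\Phi_h^{\,d}(p),\qquad q\to\phi_\nu(p'),$$

uniformly in $p$ and the initial state. The rates of local members of type $i$ thus converge to $M$ times those in Eq. (5), with parameters $p'$ and $v_i'=\sum_j(\lambda_{0j}-\lambda_{ij})\sigma(\hat y_j(p))$. These parameters satisfy Eq. (7), by Lemma 2 and because $|p'-p|\le M-1$.

Given the delegate's strategy, the module distribution follows the forward equation of $2J$ independent finite birth–death chains. Their limiting rates are bounded above and away from zero, uniformly in $p$. The distribution therefore converges uniformly to the product of their stationary laws. By Eq. (8), there is $T_1$ such that every frozen solution has $\Theta\ge x(1-x)/2-\nu/200$ at time $T_1$.

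Now take $p=z(t)$. Since $|\dot z|\le2m$ and $\Xi\le5m$, the true pool has frequency $p+O(m)$ on $[t-T_1,t]$. The noise rate, the delegates' switching rate and the mass of local members are all $O(m)$. The remaining errors are $O(m^2)$.

Thus the true gauges, reference class and modules satisfy the frozen equations up to $O(m)$. Neither the implied constant nor the Lipschitz constant of the frozen system depends on $m$, $L$ or the $\Lambda_r$. Gronwall's inequality on $[t-T_1,t]$ gives the claim. ∎

**Proof of Theorem 2.** Primes now denote derivatives in the slow time $mt$. Take $3m\le\nu/100$. In case (b), Steps 1–3 are understood up to the first time that some $x_r$ equals $\mu_*/2$. Step 4 shows that this never happens.

*Step 1: getting started.* We find a time $t_1$, bounded independently of $Z$, at which $x,z\ge\nu/3$ and after which $\Xi\le5m$.

In case (a), every ranked class satisfies, in any state,

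$$\dot x_r\ge-Sx_r+S\mu_*(1-2x_r)-m^2.$$

For small $\mu_*$, this is at least $\mu_*/4$ when $x_r\le\mu_*/2$. The state is therefore ordered from $t_0=2$ on. After that, each of $x$ and $z$, while at most $\nu/3$, has slow derivative at least

$$-\frac\nu3+\frac\nu2\Big(1-\frac{2\nu}3\Big)-\frac\nu{100}\ge\frac\nu{10}.$$

By this and Eq. (12), we may take $t_1=2+(4+\log(1/m))/m$.

In case (b), Hoeffding's inequality puts all initial class frequencies within $m/2$ of $x^0$, except with probability exponentially small in $Z$. We then take $t_0=t_1=0$.

*Step 2: the lag is harmless.* Let $Q=(1-x)-2(1-z)$. Eqs. (10) and (11), together with $\Theta\ge-(1-x)$, give

$$Q'\le-(1+2\omega)Q+\nu/100.$$

Since $Q(t_0)\le0$, we always have $Q\le\nu/100$. In particular, $x\le1-6\nu$ implies $z\le1-\nu$.

*Step 3: cooperation rises.* During $[t_1,t_1+T_1]$, both $x$ and $z$ move by at most $2mT_1$, so for small $m$ they stay above $\nu/4$.

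Afterwards, suppose that $x,z\ge\nu/4$ and $x\le1-6\nu$. Step 2 gives $z\in I$, and Lemma 5 gives

$$x'\ge\tfrac12x(1-x)+\omega(1-2x)-\nu/50\ge\nu/25.$$

For the last inequality, the first two terms sum to at least $\nu/16$ when $x\le1/2$, and to at least $\nu/2$ when $1/2\le x\le1-6\nu$. Also $z'\ge x-z$ when $z\le1/2$. Hence neither $x$ nor $z$ can fall to $\nu/4$.

It follows that $x$ reaches $1-6\nu$ within slow time $25/\nu$ and never again falls below it. From then on $(1-z)'\le7\nu-(1-z)$. After a further slow time $\log(1/\nu)$ we have $z\ge1-8\nu$, and every tier has frequency at least $1-9\nu$.

*Step 4: the state stays ordered in case (b).* While it is ordered, the previous steps keep the delegates and tiers above $\nu/5>\mu_*$. Each gauge then satisfies

$$\dot y_j\ge(1-y_j)(1-m)(1-m^2)\,\nu/5-4y_j-m^2.$$

For small $m$, this is positive when $y_j\le\mu_*$. So no ranked class reaches $\mu_*/2$.

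*Conclusion.* The tiers hold a share $(1-m)/S\ge1-5\nu$ of the total mass. From a time independent of $Z$ until time $\exp(\kappa Z)$, the actual process therefore satisfies

$$\bar s\ge(1-5\nu)(1-9\nu-m^2)-O(1/Z)\ge1-\varepsilon.$$

Returning to the original clock multiplies times by $S\ge1$. Decreasing $\kappa$ absorbs the exceptional initial event in case (b). This proves Eq. (4). ∎

## Supplementary Material

**Proof of Lemma 2.** Let $\mathcal D=p(1-p)\,d/dp$. We first show that the functions $\mathcal D^j\sigma$, $j\ge0$, span a dense subspace of $C(I)$.

In the coordinate $\xi=\log[p/(1-p)]$, the operator $\mathcal D$ is $d/d\xi$. The shape becomes a real-analytic function $\tilde\sigma$ on $\mathbb R$ that increases from 0 to 1. Suppose that a compactly supported finite signed measure $\chi$ annihilates all its derivatives. The analytic function

$$t\mapsto\int\tilde\sigma'(\xi+t)\,d\chi(\xi)$$

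then has zero Taylor series at 0, so it vanishes identically. The function $\tilde\sigma'$ is a probability density, so its Fourier transform is nonzero near 0. The Fourier transform of $\chi$ must therefore vanish near 0. It is entire, so $\chi=0$. Density follows from the Hahn–Banach and Riesz theorems.

Choose $d$ such that combinations of $\sigma,\dots,\mathcal D^{d-1}\sigma$ approximate $v_1$ and $v_2$ to within $\delta/2$ on $I$. Define

$$\mathcal D_hf=\frac{1+h}{\tau h^2}\,(f-f\circ\Phi_h).$$

Since $p-\Phi_h(p)=\tau h^2\phi_h(p)(1-\phi_h(p))/(1+h)$, we have

$$\mathcal D_hf(p)=\phi_h(p)\big(1-\phi_h(p)\big)\int_0^1f'\big((1-t)p+t\Phi_h(p)\big)\,dt.$$

Both $\phi_h(p)$ and $\Phi_h(p)$ are smooth on $[0,1)\times(0,1)$ and equal $p$ at $h=0$. By induction, $\mathcal D_h^{\,j}(\sigma\circ\phi_h)$ extends smoothly in $(h,p)$ to $h=0$, where it equals $\mathcal D^j\sigma$. For $h>0$ it is a linear combination of $\sigma\circ\hat y_1,\dots,\sigma\circ\hat y_{j+1}$.

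For small $h$ we thus have $(1+h)^d\le1+\delta$, and real coefficients $c_{ij}$ such that $\sum_jc_{ij}\,\sigma\circ\hat y_j$ is within $\delta$ of $v_i$. Take $\lambda_{0j}=\max(c_{1j},c_{2j},0)$ and $\lambda_{ij}=\lambda_{0j}-c_{ij}$. ∎

**Proof of Lemma 3.** Take $N>n$. Give weight 1 to each local coalition, and to the one-member coalition of each tier or reference player. Give weight $N^2$ to the one-member coalition of each gauge player. Call a player's total weight so far her *base weight*. Since $u_1(s)-cs=-\gamma s$, these coalitions produce every term of the target payoffs except those involving a coefficient $\Lambda$ or $\lambda$.

Add two families of coalitions of size $N$.

1. In each ranked class $r$, give all $N$-subsets equal weight. Choose it so that each member's total from them is $\Lambda_r/a_N$ times her base weight.
2. For each reference player ($i=0$) or local member of type $i$, and each gauge $j$, take all sets consisting of that player and $N-1$ members of the gauge. Give them equal weights totalling $\lambda_{ij}/a_N$.

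The shape $\sigma$ is Lipschitz, and a hypergeometric proportion has variance $O(1/N)$. The mean return from each family is therefore $a_N[\sigma(y)+O(N^{-1/2})]$, where $y$ is the frequency of the class sampled. This supplies the missing terms in the numerator of Eq. (1). It changes the denominator by a factor $1+O(1/a_N)$.

It remains to account for the effect of the second family on gauge players. Each gauge is a fixed positive fraction of the population. Each of its members thus receives total weight $O(N/a_N)$ from that family, with returns at most $a_N$. Against her base weight $N^2$, this changes her payoff by $O(1/N)$.

All these errors tend to zero as $N\to\infty$, uniformly in the state and in large $Z$. ∎

**Proof of Lemma 4.** This is the standard exponential-martingale approximation.[16] The function $F$ is Lipschitz. For small $\eta$ and large $Z$, the true drift of $X$ is therefore within $m^2/4$ of $\mathcal V(X)$ in every state. Jumps of $X$ have size at most $C/Z$, for a constant $C$, and total rate at most $4Z$.

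Let $\tilde X$ interpolate $X$ linearly on a time grid of fixed mesh $\Delta$. On each grid interval, the following two statements hold except with probability at most $\exp(-c'Z)$, for some $c'>0$ and all large $Z$.

First, there are at most $8Z\Delta$ jumps, by the Poisson tail bound. Then $\|\tilde X-X\|\le8C\Delta$ on the interval.

Second, the increment of $X$ differs from the integral of its drift by at most $m^2\Delta/4$. To see this, let $W$ be one coordinate of the difference. The exponential martingale gives

$$\mathbb E\exp(\pm\zeta ZW)\le\exp(4Z\Delta C^2\zeta^2)\qquad\text{for }0<\zeta\le1/C.$$

Markov's inequality with a small fixed $\zeta$ gives the claim.

Choose $\Delta$ so that $8C\Delta\le m^2$ and $8C\Delta\operatorname{Lip}(\mathcal V)\le m^2/2$. The two statements then imply both bounds of the lemma on that interval. A union bound over the $\lceil\exp(\kappa Z)/\Delta\rceil$ intervals, with $\kappa=c'/4$, completes the proof. ∎
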